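# A Sharp 4/3-Power Law for the Weighting Factor of PFDL-Model-Free Adaptive Predictive Control with Held Estimates and Pseudo Order at Least Four

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the order of the weighting factor $\lambda$ that partial form dynamic linearization (PFDL) model-free adaptive predictive control (MFAPC) needs in order to follow steps of size at most $R$. The plants are Lipschitz nonlinear finite-impulse-response systems whose first and static gains are bounded below. They start at rest. The controller uses the projection estimator with sign reset, starts from the unit estimate, and holds its estimate over the horizon. For every prediction step $N\ge2$, pseudo order $L\ge4$ and fixed tuning, the worst-case threshold for $\lambda$ has exact order $R^{4/3}$. The lower bound is attained by smooth static plants with slope arbitrarily close to one, on which the output diverges. On one such plant, no threshold independent of the set-point exists. For $N=1$, a threshold of order $R$ suffices, so prediction strictly increases the required order.**

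## I. INTRODUCTION

Model-free adaptive control (MFAC) replaces a nonlinear plant by an incremental linear model and estimates its coefficients, the pseudo-gradient (PG) vector, by a projection algorithm [2]–[4]. Its stability theorems assert that a constant set-point is tracked once the weighting factor $\lambda$ exceeds some $\lambda_{\min}$. Zhang introduced predictive versions in [1], [5] and stated the same conclusion for them. The threshold in the proof of [1, Theorem 2] is computed from bounds on the PG vector and its estimates, and the set-point does not enter it.

Zhang later questioned the role of a large $\lambda$, using frozen closed-loop polynomials, ramp references and a plant whose gain changes sign [6]. That analysis does not follow the dynamics of the estimator. In classical adaptive control, disturbances and unmodeled dynamics are known to cause parameter drift, bursting and instability [7]–[11], and omitting the projection of a gain estimate can also destabilize the loop [12]. The closest idea to ours is that of Tsakalis [9], who uses small perturbations to move an insufficiently excited estimator until the loop bursts. To our knowledge, none of these works gives the growth of the MFAPC threshold with the set-point.

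Here there is no disturbance, the set-point is constant, and the gain of the plant has a known sign. A large $\lambda$ slows the drift of the estimate, but it also lengthens the transient during which the drift accumulates. We find the exact balance. Throughout, the plant belongs to the class of Section II and starts at rest, the estimate starts at $[1,0,\dots,0]^T$ and is held over the horizon, and all parameters except $\lambda$ are fixed. The contributions are the following.

1) For $N\ge2$ and $L\ge4$, a set-point of order $\lambda^{3/4}$ makes the loop diverge on a static plant whose slope is arbitrarily close to one. A single such plant defeats arbitrarily large values of $\lambda$.

2) For all $N$ and $L$, the condition $\lambda\ge CR^{4/3}$ guarantees tracking of every set-point with $|y^*|\le R$, where $R\ge1$. Hence the exponent is sharp.

3) For $N=1$, the condition $\lambda\ge CR$ suffices. One additional reset test gives this linear bound for every $N$.

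Section II describes the plants and the controller. Section III states the results, Section IV explains the divergent example, and Section V concludes. The Appendices contain the proofs.

## II. DYNAMIC LINEARIZATION MODEL AND PREDICTIVE CONTROLLER

### A. System Model

Consider

$$y(k+1)=F(u(k),\dots,u(k-L+1)),\qquad k\ge0, \tag{1}$$

with $y(0)=0$ and $u(k)=0$ for $k<0$. Fix $0<a<1<b$. We write $\mathbf 1$ for a vector of ones, $B=[1,0,\dots,0]^T$, and $\|\cdot\|$ for the Euclidean norm.

*Assumption 1:* $F$ is continuously differentiable, $F(0)=0$, and $\|\nabla F\|\le b$.

*Assumption 2:* $\partial_1F\ge a$ and $\mathbf 1^T\nabla F\ge a$.

These plants satisfy the assumptions of [1]. Put

$$v_k=u(k)-u(k-1),\qquad V_k=[v_k,\dots,v_{k-L+1}]^T,\qquad e_k=y^*-y(k).$$

Averaging $\nabla F$ along a segment gives the PFDL model

$$\Delta y(k+1)=\phi_k^TV_k,\qquad \|\phi_k\|\le b,\qquad g_k:=\mathbf 1^T\phi_k\in[a,\sqrt L\,b]. \tag{2}$$

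A plant is *static* if $y(k+1)=f(u(k))$. Then $g_k$ is the mean slope of $f$ between $u(k-1)$ and $u(k)$, and $\Delta y(k+1)=g_kv_k$.

*Remark 1:* Some condition on the static gain is necessary. The plant $y(k+1)=u(k)-u(k-1)$ satisfies the assumptions of [1], but no bounded input makes it track a nonzero constant.

### B. Predictive Controller

Fix $1\le N_u\le N$, $\rho_1,\dots,\rho_{L+1}\in(0,1]$, $\eta\in(0,1]$, $\mu>0$ and $0<\varepsilon_0<a$. The PG estimate $\theta_k$ starts at $\theta_0=B$ and follows the projection algorithm

$$\theta_{k+1}=\theta_k+\frac{\eta V_k\,(\Delta y(k+1)-\theta_k^TV_k)}{\mu+\|V_k\|^2}. \tag{3}$$

As in [1, (11)], the result is reset to $B$ if its norm is at most $\varepsilon_0$ or its first entry is not positive.

For $\theta\in\mathbb R^L$, let $s_j$ be the sum of its first $\min(j,L)$ entries, with $s_j=0$ for $j\le0$. With the estimate held over the horizon, the prediction matrices of [1] are

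$$\Psi=[s_{j-i+1}]_{j\le N,\ i\le N_u},\qquad \bar\Psi=[s_{j+i}-s_i]_{j\le N,\ i\le L}.$$

Let $P$ be the first row of $(\Psi^T\Psi+\lambda I)^{-1}\Psi^T$. The control law [1, (12)–(13)] becomes

$$v_k=\kappa(\theta_k)e_k-\alpha(\theta_k)^TV_{k-1},\qquad \kappa=\rho_1P\mathbf 1,\qquad \alpha^T=P\bar\Psi\,\mathrm{diag}(\rho_2,\dots,\rho_{L+1}). \tag{4}$$

The last entry of $\alpha$ is zero. For $N=1$, (4) is PFDL-MFAC.

*Remark 2:* In [1, Remark 2], future PG vectors are forecast by linear combinations of past estimates. Holding the estimate is the simplest such rule. We do not treat adaptively fitted forecasts, or the variant of [3] that also resets when $\|V_k\|$ is small.

Define $w\in\mathbb R^L$ by $w_i=\max(N+1-i,0)/W$, where $W$ is chosen so that $\mathbf 1^Tw=1$.

*Lemma 1:* There is a constant $C$ such that $|\kappa|\le C\|\theta\|/\lambda$ and $\|\alpha\|\le C\|\theta\|^2/\lambda$. If $\|\theta\|^2\le\lambda$, then

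$$\kappa=\frac{\rho_1W}{\lambda}\big(w^T\theta+r(\theta)\big),\qquad |r|\le\frac{C\|\theta\|^3}{\lambda},\qquad \|\nabla r\|\le\frac{C\|\theta\|^2}{\lambda},\qquad \|\nabla\alpha\|\le\frac{C\|\theta\|}{\lambda}.$$

*Proof:* The matrices $\Psi,\bar\Psi$ are linear in $\theta$, and the first entry of $\Psi^T\mathbf 1$ is $\sum_{j=1}^Ns_j=Ww^T\theta$. Put $M=\Psi^T\Psi/\lambda$. Then $\|(I+M)^{-1}\|\le1$ and $(I+M)^{-1}=I-M(I+M)^{-1}$. Also $M=O(\|\theta\|^2/\lambda)$, with derivative $O(\|\theta\|/\lambda)$. Substitution into (4) gives the bounds. ∎

## III. STABILITY ANALYSIS

We say that the loop *regulates* if $e_k\to0$ and $u$ is bounded. Let $\lambda_{\min}(R)$ be the infimum of the numbers $\lambda_0>0$ such that the loop regulates for every $\lambda>\lambda_0$, every $|y^*|\le R$, and every plant satisfying Assumptions 1 and 2. Constants may depend on $a,b,L,N$ and the fixed tuning, but never on $R$ or $\lambda$.

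### A. Lower Bound on the Weighting Factor

*Theorem 1:* Let $N\ge2$, $L\ge4$ and $0<\delta\le\min(1-a,b-1)$. There is $K>0$, depending also on $\delta$, such that the following hold for the controller (3)–(4) with $y^*=K\lambda^{3/4}$.

1) For every sufficiently large $\lambda$, there is a static plant with $f\in C^\infty$, $f(0)=0$ and $|f'-1|\le\delta$ on which $u(k)\to-\infty$ and $y(k)\to-\infty$.

2) There is one such plant on which this divergence occurs for a sequence $\lambda_n\to\infty$.

*Proof:* See Appendix A.

Thus [1, Theorem 2] fails for this controller if its threshold is required to be independent of the set-point. The initial estimate is within $\delta$ of the true gradient everywhere, and the reset is never triggered in the example.

### B. Sufficient Weighting Factors

*Theorem 2:* For all $N,L\ge1$, the controller (3)–(4) satisfies $\lambda_{\min}(R)\le CR^{4/3}$ for $R\ge1$.

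*Proof:* See Appendix B.

Taking $\lambda=(R/K)^{4/3}$ in Theorem 1 gives the main conclusion.

*Corollary 1:* For $N\ge2$ and $L\ge4$, there are $c,C>0$ such that, for all large $R$,

$$cR^{4/3}\le\lambda_{\min}(R)\le CR^{4/3}.$$

*Theorem 3:* For every $L\ge1$, we have $\lambda_{\min}(R)\le CR$ for $R\ge1$ in each of the following cases.

1) $N=1$.

2) $N$ is arbitrary, and the estimate is also reset when $\lambda\kappa(\theta)\le\varepsilon_1$, for a fixed $\varepsilon_1\in(0,\rho_1N)$.

*Proof:* See Appendix C.

*Remark 3:* For $L\ge4$, passing from $N=1$ to any $N\ge2$ therefore multiplies the threshold by a factor of order at least $R^{1/3}$. For $N=1$, the sign reset keeps the integral gain $\kappa$ positive. For $N\ge2$, it protects only one of several entries that determine $\kappa$.

## IV. THE DIVERGENT EXAMPLE

We outline the construction here. Let $h$ be of order $y^*/\lambda$, the initial speed of the input.

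First, small ripples in $f$ make the estimate oscillate. The input speed depends on the estimate, so the regressor oscillates too. The product of the two oscillations moves the estimate in a chosen direction orthogonal to $\mathbf 1$. Such second-order motion is familiar from nonholonomic steering [13]. The initial drift is of order $h^4$ per step, and order $\lambda$ steps are available. The balance $\lambda h^4\asymp1$ gives $y^*\asymp\lambda^{3/4}$.

Second, the drift accelerates until the estimate has size $1/h$. After rescaling, the increments then approximately obey

$$z_{k+1}=z_k-(w^TZ_k)\,(p^{0\,T}Z_k),\qquad Z_k=[z_k,\dots,z_{k-L+1}]^T, \tag{5}$$

where $p^0$ is the direction of the estimate. This recursion can carry a positive constant speed to a negative one.

*Lemma 2:* Let $N\ge2$ and $L\ge4$. There are numbers $A,\beta>0$, a vector $p^0$ with $p^0_1=\mathbf 1^Tp^0=w^Tp^0=0$, and a solution $(z^0_k)_{k\in\mathbb Z}$ of (5) such that:

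1) $z_k^0\to A$ exponentially as $k\to-\infty$, and $z^0_k\to-\beta$ as $k\to+\infty$;

2) the series $S=\sum_k(\mathbf 1^TZ_k^0)(p^{0\,T}Z_k^0)$ converges absolutely, and $S>L\beta$;

3) the partial sums $\sigma_i=p^0_1+\dots+p^0_i$, $1\le i<L$, satisfy $\beta\big(\sum|\sigma_i|+2|\sum\sigma_i|\big)<1$.

*Example 1:* For $N=L=4$, we have $w=[0.4,0.3,0.2,0.1]^T$ and take $p^0=[0,-1,2,-1]^T$. The solution ends with

$$\dots,\ 14.21,\ 9.31,\ 4.41,\ -0.49,\ -0.49,\ -0.49,\ \dots$$

The vector $p^0$ annihilates linear ramps. At the step where it detects the corner, $w^TZ_k=0$, so the sequence remains at $-0.49$.

Finally, with the integral gain negative, the estimator begins to correct it. The correction slows as the gain approaches zero. The gain never changes sign again, yet the input increments are not summable.

## V. CONCLUSION

For the plants and the held-estimate controller of Section II, with $N\ge2$ and $L\ge4$, the stability threshold has exact order $R^{4/3}$. It is at most linear for one-step control, or when the sign of the integral gain is protected. The lower bound for $L=2,3$, which includes the order simulated in [1], and the exact order for $N=1$ remain open.

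## APPENDIX A: PROOF OF THEOREM 1

### A. Proof of Lemma 2

We construct the solution backward. Put $x_j=z^0_{-j}$, $D_j=x_j-x_{j-1}$ and $m_j=\sum_iw_ix_{j+i-1}$. Equation (5) at time $-j$ is

$$D_j=m_j\,p^{0\,T}[x_j,\dots,x_{j+L-1}]^T. \tag{6}$$

Both choices of $p^0$ below satisfy $|p^{0\,T}Z_k|\le2\max_{0\le i\le L-2}|z_{k-i}-z_{k-i-1}|$. This has the following consequence.

($*$) If a window $Z_k$ is $O(\beta_0)$ and $\beta_0$ is small, then each later increment is $O(\beta_0)$ times the largest of the preceding $L-1$ increments. The later increments, and the remaining terms of $S$, therefore have absolute sum $O(\beta_0^2)$.

*Case $N\le L-2$.* Take $p^0=[0,\dots,0,-1,1]^T$. Then (6) reads $D_j=m_jD_{j+L-1}$. Set

$$x_{2-L}=\dots=x_0=\beta_0>0,\qquad D_1=2,\qquad D_2=\dots=D_{L-1}=0.$$

For $j\ge1$, define $D_{j+L-1}=D_j/m_j$. This is explicit because $w_L=0$. Since $m_j>2$, the sequence $x_j$ converges exponentially to a positive limit. Equation (6) holds for all $j\ge3-L$.

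Continue forward by (5). At $j=2-L$, the window is $[\beta_0,\dots,\beta_0,\beta_0+2]^T$. It contributes at least $4$ to $S$, and the next value is $-\beta_0$. All earlier terms of $S$ are nonnegative. By ($*$), $\beta=\beta_0+O(\beta_0^2)$ and $S\ge4-O(\beta_0^2)$. A small $\beta_0$ gives all three properties.

*Case $N\ge L-1$.* Take $p^0=[0,\dots,0,-1,2,-1]^T$. It annihilates $w$, whose entries now form an arithmetic progression. Property 3) means $\beta<1/2$, and (6) reads

$$D_j=m_j(D_{j+L-2}-D_{j+L-1}). \tag{7}$$

Set $x_{2-L}=\dots=x_0=-\beta_0$ and $D_1=\dots=D_{L-1}=H$. Then (7) holds for $3-L\le j\le0$. If $N\ge L$, take $\beta_0=0.49$ and $H=\beta_0/w_L$. If $N=L-1$, take $H\ge3L$ large and then $\beta_0$ small.

Let $q=(L-2)/(L-1)$. For $j=1,2,\dots$, we solve (7) for $D_{j+L-1}\in[qD_{j+L-2},D_{j+L-2}]$. The right side of (7) vanishes at the upper endpoint. By induction, $D_j/D_{j+L-2}\le q^{-\min(j-1,L-2)}$. The intermediate value theorem therefore applies if, at the lower endpoint,

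$$m_j\ge(L-1)\,q^{-\min(j-1,L-2)}. \tag{8}$$

For $N=L-1$, this follows from $m_j\ge H-\beta_0$ and $q^{-(L-2)}<e$.

For $N\ge L$, put

$$Q_i=\sum_{l=1}^iq^{\max(l-L+1,0)},\qquad M_j=\sum_{i=j}^{j+L-1}Q_i.$$

Since $x_i\ge HQ_i-\beta_0$ and $Hw_i\ge\beta_0$, we have $m_j\ge0.49(M_j-1)$. The sequence $M_j$ is increasing and concave. The right side of (8) is convex for $1\le j\le L-1$ and constant afterward. It is enough to check $j=1$ and $j=L-1$.

For $j=1$, we have $M_1-1\ge(L-1)(L/2+2/3)\ge8(L-1)/3$, which suffices. For $j=L-1$,

$$M_{L-1}=L(L-1)+\sum_{i=1}^{L-1}(L-i)q^i.$$

The required inequalities follow from

$$0.49\cdot\tfrac{383}{27}>\tfrac{27}{4}\quad(L=4),\qquad 0.49\cdot22>\tfrac{256}{27}\quad(L=5),\qquad 0.49L>e\quad(L\ge6).$$

Thus $D_j$ is positive and nonincreasing for $j\ge1$. By (7), $\sum_{j\ge1}D_j/m_j\le H$. Since $m_j\le x_{j-1}+LH$, the partial sum up to $j$ is at least $\log\big((x_j+LH)/(x_0+LH)\big)$. Hence $x_j$ increases to a finite $A>0$. Equation (7) now gives $D_{j+L-1}\le(1-1/A)D_{j+L-2}$, so the convergence is exponential.

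For $j\ge1$, the weights $w_i$ decrease while the entries of the window increase. Chebyshev's sum inequality gives $\mathbf 1^TZ^0_{-j}\ge Lm_j$, so the corresponding term of $S$ is at least $LD_j$. The terms with $3-L\le j\le0$ vanish. The term with $j=2-L$ is $-H(H-L\beta_0)$. Consequently,

$$\sum_{k\le L-2}(\mathbf 1^TZ^0_k)(p^{0\,T}Z^0_k)\ge L(A+\beta_0)-H^2. \tag{9}$$

If $N\ge L$, then $m_{2-L}=-\beta_0+w_LH=0$, so the forward solution stays at $-\beta_0$. Thus $\beta=0.49$. From $2/(L(L+1))\le w_L\le1/L$ we get $L\beta\le H\le L(L+1)/4$. Since $A+\beta_0\ge(L-1)H$, (9) gives

$$S\ge LH(3L-5)/4>L\beta.$$

If $N=L-1$, the next forward value is $-\beta_0(1+H)$. By ($*$), $\beta=\beta_0(1+H)+O(\beta_0^2)$. Moreover,

$$H=\sum_{j\ge1}D_j/m_j\le\sum_{j\ge1}D_j/x_j\le2+\log(A/x_1),$$

so $A\ge e^{H-2}$. Hence $S\ge Le^{H-2}-H^2-O(\beta_0^2)$. Choosing $H$ large and then $\beta_0$ small completes the proof. ∎

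### B. Scaled Loop and Reference Orbit

Consider a static plant and a reference error $e^\circ>0$. For a small parameter $\nu>0$, put

$$h=\frac{\rho_1We^\circ}{\lambda},\qquad \gamma=\frac{\eta\nu^2}{\mu},\qquad z_k=\frac{v_k}{\nu},\qquad p_k=\frac{\gamma h}{\nu}\theta_k,\qquad \chi_k=\frac{e_k}{e^\circ}.$$

We use this scaling with $\nu$ fixed, $h\to0$, $1/\lambda=O(h^4)$ and $\tau:=\nu/e^\circ=O(h^3)$. In the absence of resets, (3)–(4) become

$$\begin{aligned}
p_{k+1}&=p_k-\gamma Z_k\pi_k/n_k,\\
z_k+\tilde\alpha(p_k)^TZ_{k-1}&=\chi_k\big(w^Tp_k+\tilde r(p_k)\big)/\gamma,\\
\chi_{k+1}&=\chi_k-\tau g_kz_k,
\end{aligned} \tag{10}$$

where

$$\pi_k=p_k^TZ_k-(\gamma h/\nu)g_kz_k,\qquad n_k=1+\nu^2\|Z_k\|^2/\mu.$$

By Lemma 1, $\tilde\alpha$, $\tilde r$ and their first derivatives are $O(h^2)$ on bounded sets. The last entry of $\tilde\alpha$ is zero.

Setting $h=\tau=0$ and $\chi=1$ gives a map $\mathcal T_\nu$ of $(Z,p)$:

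$$z_{k+1}=z_k-\frac{(w^TZ_k)(p_k^TZ_k)}{n_k},\qquad p_{k+1}=p_k-\frac{\gamma Z_k(p_k^TZ_k)}{n_k}. \tag{11}$$

It is smooth in all variables, including $\nu$, and it conserves $w^Tp_k-\gamma z_k$. At $\nu=0$ and $p=p^0$ it reduces to (5). Define

$$p^*=p^0+\nu[1,-2,1,0,\dots,0]^T+\gamma AW[1,-1,0,\dots,0]^T.$$

Since $N\ge2$, we have

$$\mathbf 1^Tp^*=0,\qquad w^Tp^*=\gamma A,\qquad p^*_1=\nu+O(\nu^2).$$

In particular, $(A\mathbf 1,p^*)$ is a fixed point of $\mathcal T_\nu$.

*Lemma 3:* For small $\nu$, (11) has an orbit $(\bar Z_j,\bar p_j)_{j\in\mathbb Z}$ whose distance from $(A\mathbf 1,p^*)$ is at most $C\varpi^j$ for $j\le0$. Here $C$ and $\varpi>1$ do not depend on $\nu$. For each fixed $j$, this orbit tends to $(Z_j^0,p^0)$ as $\nu\to0$.

*Proof:* We use the Lyapunov–Perron argument. Translate the fixed point to zero and let $M=D\mathcal T_0(0)$. Choose $\varpi>1$ so that the orbit of Lemma 2 is $o(\varpi^j)$ as $j\to-\infty$ and $M$ has no eigenvalue of modulus $\varpi$. Let $\mathcal P$ be the spectral projection for the eigenvalues of larger modulus.

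On sequences $(Y_j)_{j\le0}$ with norm $\sup\varpi^{-j}\|Y_j\|$, consider

$$Y\longmapsto\big((Y_{j+1}-\mathcal T_\nu(Y_j))_{j<0},\ \mathcal PY_0\big).$$

This map is $C^1$ in $(Y,\nu)$. Its $Y$-derivative at $(0,0)$ is invertible: solve the $\mathcal P$ component backward from $j=0$ and the other component forward from $-\infty$, using convergent geometric series.

The implicit function theorem gives a unique small orbit for each small $(\nu,\mathcal PY_0)$, depending continuously on these data. A sufficiently remote tail of the orbit of Lemma 2 is such an orbit for $\nu=0$. Keep its value of $\mathcal PY_0$, vary $\nu$, and continue forward. ∎

The conserved quantity vanishes on this orbit, so $w^T\bar p_j=\gamma\bar z_j$. For any fixed $j^\dagger$, summation of (11) and dominated convergence give

$$\sup_{j\le j^\dagger}\|\bar p_j-p^*\|=O(\gamma),\qquad -\frac{\mathbf 1^T\bar p_{j^\dagger}}{\gamma}\longrightarrow\sum_{j<j^\dagger}(\mathbf 1^TZ^0_j)(p^{0\,T}Z^0_j)\quad(\nu\to0). \tag{12}$$

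### C. A Region of Divergence

*Lemma 4:* There is $\varepsilon>0$ such that the following holds when $\nu$ is sufficiently small and then $h$ is sufficiently small. Suppose that at some time the state of (10) satisfies

$$\|Z+\beta\mathbf 1\|<\varepsilon,\quad \|p-p^0\|<\varepsilon,\quad |\mathbf 1^Tp/\gamma+S|<\varepsilon,\quad |\chi-1|<\varepsilon,\quad p_1>\nu/2. \tag{13}$$

Then, for any subsequent slopes $g_k\in[a,b]$, no reset occurs, $z_k$ stays negative, and $\sum z_k=-\infty$.

*Proof:* Call this time $0$. Choose $\beta'\in(\beta,1)$ and $q<1$ with

$$\vartheta:=\beta'\Big(\sum|\sigma_i|+2\Big|\sum\sigma_i\Big|\Big)<q^{L-1}.$$

Constants in this proof do not depend on $\varepsilon,\nu,h$. Take $\gamma\le\nu\le\varepsilon$. Take $h$ so small that $h/\nu$, $\tau/\gamma$ and the $C^1$ bounds on $\tilde\alpha,\tilde r$ near $p^0$ are at most $\varepsilon$.

Put $S_k=-\mathbf 1^Tp_k/\gamma$ and $G_k=\gamma S_k\chi_k|z_k|$, with $G_k=G_0$ for $k<0$. Define $t_j$ and $T_k$ by

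$$d_j:=z_j-z_{j-1}=-t_jG_{j-1}z_{j-1},\qquad T_k=1+\max_{k+2-L\le j\le k}|t_j|.$$

We prove by induction that

$$\begin{gathered}
z_j<0,\qquad \chi_j|z_j|\le\beta',\qquad (S-L\beta)/2\le S_j\le2S,\qquad \|p_j-p_0\|\le\nu/4,\\
|t_j-1|\le\tfrac12+C_1(\varepsilon/\gamma)q^j.
\end{gathered} \tag{14}$$

These bounds hold at time $0$. For a suitable constant $C_1$, the last one also holds for $2-L\le j\le0$.

Suppose (14) holds through time $k$. Then $\chi_j\ge1-\varepsilon$, $G_j=O(\gamma)$ and $G_jT_j=O(\gamma+\varepsilon q^j)$. It follows that $Z_j=z_j(\mathbf 1+O(\varepsilon))$ and $\pi_j=O(\varepsilon)$. The quantities $z_j,\chi_j,S_j$, and hence $G_j$, change by a relative amount $O(\varepsilon)$ per step. The next update of $p$ is $O(\gamma\varepsilon)$, so it triggers no reset.

Summation by parts gives

$$p_k^TZ_k=-\gamma S_kz_k+\sum_{i=1}^{L-1}(\sigma_i+O(\varepsilon))\,d_{k+1-i}.$$

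Therefore

$$\chi_k\pi_k=G_k\Big(1-\chi_kz_k\sum_i\sigma_it_{k+1-i}+O(\varepsilon)T_k\Big). \tag{15}$$

Subtract the second equation of (10) at time $k$ from that at time $k+1$. The change of $w^Tp+\tilde r(p)$ contributes $-\chi_kz_k\pi_k(1+O(\varepsilon))$ to $d_{k+1}$. The change of $\chi$ contributes $O(\tau z_k^2)=O(\varepsilon)|z_k|G_k$. The change of $\tilde\alpha^TZ$ contributes $O(\varepsilon)|z_k|G_kT_k$. Thus

$$d_{k+1}=-z_k\big(\chi_k\pi_k+O(\varepsilon)G_kT_k\big). \tag{16}$$

Equations (15)–(16) imply

$$|t_{k+1}-1|\le(\vartheta+O(\varepsilon))\big(\tfrac12+C_1(\varepsilon/\gamma)q^{k+2-L}\big).$$

For small $\varepsilon$, this is the last bound of (14) at time $k+1$.

For $0\le j\le k$, we now have

$$1-O(\varepsilon)\le\frac{z_{j+1}}{z_j}\le1-\frac{G_j}{2}+O(\varepsilon q^j),\qquad \frac{\chi_{j+1}}{\chi_j}\le1+\frac{G_j}{4}.$$

Hence $z_{k+1}<0$ and $\chi_{k+1}|z_{k+1}|\le\beta+O(\varepsilon)<\beta'$.

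Also $d_{j+1}\ge G_j|z_j|/2-O(\varepsilon q^j)$, while $\sum_{j=0}^kd_{j+1}\le\beta+\varepsilon$. Therefore

$$\sum_{j=0}^k|d_{j+1}|\le\beta+O(\varepsilon),\qquad \sum_{j=0}^kG_j|z_j|=O(1).$$

By (16), $\sum_{j=0}^k|z_j\pi_j|\le\beta+O(\varepsilon)$. The first equation of (10) then gives

$$|S_{k+1}-S_0|\le L\beta+O(\varepsilon),\qquad \|p_{k+1}-p_0\|=O(\gamma).$$

Since $S>L\beta$ and $\gamma=O(\nu^2)$, the induction closes.

Finally, suppose $\sum|z_j|<\infty$. Then $\chi_j$ is bounded, so $\sum G_j<\infty$ and $\sum|t_{j+1}G_j|<\infty$. The product of the positive factors $1-t_{j+1}G_j$ has a nonzero limit. Hence so does $z_j$, a contradiction. ∎

Fix $\varepsilon$ from Lemma 4. By Lemmas 2 and 3 and (12), we can fix a large $j_3$, and then a small $\nu$, such that $(\bar Z_{j_3},\bar p_{j_3})$ with $\chi=1$ satisfies (13), and the first entry of $\bar p_j$ is at least $3\nu/4$ for all $j\le j_3$. The parameter $\nu$ remains fixed from now on.

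### D. An Oscillation with Prescribed Drift

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. For a sequence $\xi$, write $\Xi_j=[\xi_j,\dots,\xi_{j-L+1}]^T$.

*Lemma 5:* There is a finitely supported sequence $\xi$ with

$$\Pi\sum_j(\xi_{j+1}-\xi_j)\,\Xi_j=L^2p^*.$$

*Proof:* The $i$-th entry of the sum is $\Gamma_i-\Gamma_{i-1}$, where $\Gamma_i=\sum_j\xi_j\xi_{j-i}$. For the indicator of $\{1,\dots,L\}$, we have $\Gamma_i=L-i$ for $0\le i\le L$, so the projected sum vanishes.

At this sequence, the gradients of $\Gamma_0,\dots,\Gamma_L$ are $(\xi_{j+i}+\xi_{j-i})_j$. They are supported in $[1-L,2L]$ and have distinct last nonzero positions. They are therefore linearly independent, and the projected sum attains a neighborhood of zero in $\mathbf 1^\perp$. It is homogeneous of degree two, so it attains all of $\mathbf 1^\perp$. ∎

Shift $\xi$ and choose $J$ so that $\xi_j=0$ for $j\le L$ and for $j\ge J-L$.

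### E. Construction of the Plant

Call $f$ *admissible on $[0,X]$* if it is smooth, $f(0)=0$, $|f'-1|\le\delta$, and $f'=1$ outside $[0,X]$. We prove the following extension statement.

*There is $K$ such that, given $X\ge1$ and $f_0$ admissible on $[0,X]$, every sufficiently large $\lambda$ admits $X'\ge X+1$ and $f$ admissible on $[0,X']$ with $f=f_0$ on $(-\infty,X]$, for which $y^*=K\lambda^{3/4}$ gives $\sup_ku(k)\le X'$ and $u(k)\to-\infty$.*

While $u$ increases beyond $X$, we may prescribe any slopes with $|g_k-1|\le\delta/2$. Indeed, on $[u(k-1),u(k)]$ take $f'=1+(g_k-1)\psi_k$, where $\psi_k$ is smooth, supported in the interior, has values in $[0,2]$, and has mean one. Only finitely many intervals will be used.

Put $h_k=\rho_1We_k/\lambda$. Then

$$1/\lambda=O(h_0^4),\qquad y^*=(\rho_1W)^3K^4h_0^{-3}.$$

We will choose a small $c>0$, then $K$, and then let $\lambda\to\infty$. Constants written $C$ do not depend on $c,K,f_0,X,\lambda$. Constants in $O(\cdot)$ may depend on everything except $\lambda$.

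*Step 1: Crossing $[0,X]$.* While $\theta_k$ is near $B$, Lemma 1 gives $v_k=h_kw^T\theta_k+O(h_0^5)$, which has order $h_0$. Each update of $\theta$ is $O(h_0^2)$. The input therefore passes $X$ after $O(1/h_0)$ steps, with $\theta=B+O(h_0)$.

*Step 2: Enlarging the estimate.* We apply consecutive blocks of $J$ steps. At the start of a block, let $\theta$ be the estimate, $\ell=w^T\theta$, and $h$ the current value of $h_k$. We maintain

$$\begin{gathered}
\theta=B+xp^*+O(h_0(1+x)),\qquad \mathbf 1^T\theta=1+O(h_0),\\
0\le x\le\frac{3\nu}{\gamma h_0},\qquad h_0/2\le h\le h_0,
\end{gathered} \tag{17}$$

together with the property that the last $L$ increments equal $h(\ell+O(h_0))$. Initially these hold with $x=0$.

Since $p^*_1>0$ and $w^Tp^*>0$, each of $\ell$, $\|\theta\|$ and the first entry of $\theta$ lies between $(1+x)/C$ and $C(1+x)$. In particular, $h_0\ell\le C$. Set

$$t=ch_0^2\ell^2\le Cc,\qquad \omega=t/\ell=O(h_0).$$

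Index the block by $j=0,\dots,J-1$, and prescribe

$$\theta_{j+1}-\theta_j=t(\xi_{j+1}-\xi_j)\frac{V_j}{\mathbf 1^TV_j}. \tag{18}$$

Induction through the block, using Lemma 1, gives

$$\|\theta_j-\theta\|\le Ct,\qquad v_j=h\big(w^T\theta_j+O(\ell\omega^2)\big)>0. \tag{19}$$

Here we used $\|\theta\|^2/\lambda=O(\omega^2)$ and $h_j/h=1+O(h_0^4\ell)=1+O(\omega^2)$. Note that $\ell\omega^2=O(h_0)$. No reset occurs, because the first entry of $\theta_j$ is at least $1-o(1)$.

By (3), the slope required for (18) is

$$g_j=\frac{\theta_j^TV_j}{v_j}+\frac{t(\xi_{j+1}-\xi_j)(\mu+\|V_j\|^2)}{\eta\,v_j\,\mathbf 1^TV_j}.$$

We have $\mathbf 1^T\theta_j=1+t\xi_j+O(h_0)$ and $\|V_j/v_j-\mathbf 1\|\le(Ct+O(h_0))/\ell$. Thus the first term differs from $1$ by at most $Ct+O(h_0)$. The second term is at most $Ct/(h_0\ell)^2=Cc$ in absolute value. Fix $c$ so small that $|g_j-1|\le\delta/2$ for all large $\lambda$.

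The update (18) is nonzero only when the window lies inside the block. There (19) gives $V_j/(\mathbf 1^TV_j)=\mathbf 1/L+O(\omega)$. Hence $w^T\theta_j=\ell(1+\omega\xi_j/L+O(\omega^2))$. Substituting this into (19) gives

$$\frac{V_j}{\mathbf 1^TV_j}=\frac{\mathbf 1}{L}+\frac{\omega}{L^2}\Pi\,\Xi_j+O(\omega^2).$$

By Lemma 5, the change over the block is

$$\theta_J-\theta_0=t\omega\,(p^*+O(h_0)),$$

and $\mathbf 1^T\theta$ returns exactly to its starting value. Increase $x$ by

$$\Delta x=t\omega=c^2h_0^4\ell^3=O(h_0^2)(1+x).$$

This preserves the first line of (17), with constants independent of the number of blocks. The estimate is constant during the last $L$ steps, so (19) restores the condition on the increments.

During one block, the input increases by at most

$$Ch_0(1+x)\le Cc^{-2}h_0^{-3}\frac{\Delta x}{(1+x)^2}.$$

The total increase over all blocks is therefore at most $Cc^{-2}h_0^{-3}$. Fix $K$ so large that $(\rho_1W)^3K^4$ exceeds $8Cc^{-2}$ for this constant $C$. Since $f'\le2$, we have $y\le y^*/2$ throughout for large $\lambda$. This maintains $h_k\ge h_0/2$.

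Stop at the first block end where $xh\ge\nu/\gamma$. This occurs within the range (17), and $xh=\nu/\gamma+O(h^2)$. Use the error at this time as $e^\circ$ in (10). The scaled state satisfies

$$p=p^*+O(h),\qquad \mathbf 1^Tp=\gamma h/\nu+O(h^2),\qquad Z=(w^Tp/\gamma)\mathbf 1+O(h^2). \tag{20}$$

*Step 3: Following the reference orbit.* Choose $j_1<0$ with $\varpi^{j_1}\le h^2$ and $|j_1|=O(\log(1/h))$. Relabel the present time as $j_1$. Let $j_2<j_3$ be a negative integer, independent of $\lambda$, to be fixed below. We take it remote enough that $\bar z_j\ge A/2$ for $j\le j_2$.

For $j_1\le j<j_2$, choose $g_j$ so that

$$\pi_j=-\frac{n_j(\bar z_{j+1}-\bar z_j)}{w^TZ_j}. \tag{21}$$

Then $w^Tp_j/\gamma=\bar z_j+\zeta$, with a constant $\zeta=O(h)$. Induction in (10), starting from (20), gives bounded $p_j$, $\chi_j=1+O(h^3\log(1/h))$, and

$$Z_j=\bar Z_j+\zeta\mathbf 1+O(h^2).$$

In particular, $u$ keeps increasing.

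The reference orbit satisfies (21) with barred variables and $\bar\pi_j=\bar p_j^T\bar Z_j$. Hence $\pi_j-\bar\pi_j$, and the difference between the updates of $p_j$ and $\bar p_j$, are $O(h\varpi^j)$. Summing gives

$$p_j-\bar p_j=p'+O(h\varpi^j),\qquad p':=p_{j_1}-\bar p_{j_1}=O(h),\qquad \mathbf 1^Tp'=\gamma h/\nu+O(h^2).$$

Thus no reset occurs. Since $\mathbf 1^T\bar p_j=O(\varpi^j)$ and $Z_j-z_j\mathbf 1=O(\varpi^j+h^2)$,

$$\begin{aligned}
\frac{\gamma h}{\nu}g_jz_j&=(p_j-\bar p_j)^TZ_j+\bar p_j^T(Z_j-\bar Z_j)-(\pi_j-\bar\pi_j)\\
&=\frac{\gamma h}{\nu}z_j+O(h\varpi^j+h^2).
\end{aligned}$$

Therefore $g_j=1+O(\varpi^j+h)$, with a constant independent of $j_2$. Fix $j_2$ so that $|g_j-1|\le\delta/2$ for all large $\lambda$.

*Step 4: Divergence.* Put $f'=1$ beyond the last interval used. As $\lambda\to\infty$, the state at time $j_2$ tends to the reference state. During the fixed number of steps from $j_2$ to $j_3$, (10) converges to (11), uniformly over slopes in $[a,b]$. For large $\lambda$, no reset occurs in these steps and (13) holds at time $j_3$.

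Lemma 4 gives $u(k)\to-\infty$. In particular, $u$ is bounded above, which provides $X'$. Since $f'\ge a$, also $y(k)\to-\infty$. The extension statement is proved.

Taking $f_0(u)=u$ proves part 1). For part 2), apply the statement repeatedly with $\lambda_n\to\infty$. Each new function agrees with its predecessor on the whole range visited by all earlier trajectories. The functions are eventually constant in $n$ on each bounded interval, so their limit is smooth, satisfies $|f'-1|\le\delta$, and retains every divergent trajectory. ∎

## APPENDIX B: PROOF OF THEOREM 2

The case $y^*=0$ is trivial. Replacing $F(U)$ by $-F(-U)$ if necessary, assume $0<y^*\le R$. Let $\lambda\ge C_0R^{4/3}$, with $C_0$ large. Consider the segment

$$\mathcal I=\{B+t\mathbf 1:\ a\le1+Lt\le\sqrt L\,b\}.$$

On $\mathcal I$, every $s_j$ with $j\ge1$ lies between $1$ and $1+Lt$, and so is at least $a$. By Lemma 1, there is a fixed compact neighborhood of $\mathcal I$ on which no reset is triggered and

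$$c/\lambda\le\kappa\le C/\lambda,\qquad \|\nabla\kappa\|+\|\alpha\|\le C/\lambda.$$

As long as the estimate stays in this neighborhood, induction in (2) and (4) gives

$$e_k>0,\qquad \|V_k\|\le Ce_k/\lambda,\qquad \frac{e_{k+1}}{e_k}=1+O(1/\lambda),\qquad v_k=\kappa(\theta_k)e_k(1+O(1/\lambda)).$$

The estimator update is $O(v_k^2)$. Hence $\kappa(\theta_k)$ changes by a relative amount $O(v_k^2)$, and

$$V_k=v_k\big(\mathbf 1+O(v_k^2+1/\lambda)\big),\qquad k\ge L-1. \tag{22}$$

The initial increments are $O(R/\lambda)$, which is small. By induction, (2) and (22) give $\Delta y(k+1)\ge av_k/2$ for $k\ge L-1$. Thus, with a possibly smaller $c$,

$$0<e_k\le CR(1-c/\lambda)^k,\qquad 0<v_k\le C\frac R\lambda(1-c/\lambda)^k. \tag{23}$$

Substituting (22) into (3), we obtain

$$\theta_{k+1}=\theta_k+\frac{\eta v_k^2}{\mu+Lv_k^2}\,(g_k-\mathbf 1^T\theta_k)\,\mathbf 1+O(v_k^4+v_k^2/\lambda).$$

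For fixed $v_k$ and $g_k$, the main part is a nonexpansive affine map of $\theta_k$. It maps $\mathcal I$ into itself, because it replaces $\mathbf 1^T\theta_k$ by a convex combination of that number and $g_k$. The first $L-1$ steps contribute $O(R^2/\lambda^2)$. Summing the other errors with (23) gives

$$\operatorname{dist}(\theta_{k+1},\mathcal I)\le C\Big(\frac{R^2}{\lambda^2}+\frac{R^4}{\lambda^3}\Big).$$

For large $C_0$, the estimate therefore never leaves the neighborhood. Hence (23) holds for all $k$, so $e_k\to0$ and $u(k)$ converges. ∎

## APPENDIX C: PROOF OF THEOREM 3

Let $\lambda\ge C_0R$, with $C_0$ large. In both cases $\kappa_k:=\kappa(\theta_k)>0$. In case 2), this uses $\lambda\kappa(B)\to\rho_1N>\varepsilon_1$ as $\lambda\to\infty$.

Expanding the square in (3), as in the standard analysis of the projection algorithm [14], and using $\eta\le1$, gives

$$\|\theta_{k+1}-B\|^2\le\|\theta_k-B\|^2+\frac{(\Delta y(k+1)-v_k)^2}{\mu+\|V_k\|^2}\le\|\theta_k-B\|^2+C\|V_k\|. \tag{24}$$

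A reset preserves this inequality.

Suppose inductively that $\sum_{j<k}|v_j|\le2R/a$. By (24), $\|\theta_j\|^2\le CR$ for $j\le k$. Lemma 1 then bounds $\kappa_j$ and $\|\alpha(\theta_j)\|$ by $CR/\lambda$.

Let $u^*$ solve $F(u^*\mathbf 1)=y^*$. By Assumption 2, it exists and $|u^*|\le R/a$. With $x_j=u^*-u(j)$, we have

$$e_j=\bar g_jx_{j-1}+O(\|V_{j-1}\|),\qquad \bar g_j\in[a,\sqrt L\,b].$$

Therefore

$$v_j=\kappa_j\bar g_jx_{j-1}+O(R/\lambda)\|V_{j-1}\|,\qquad x_j=x_{j-1}-v_j.$$

Since $0<\kappa_j\bar g_j\le1$,

$$|v_j|+|x_j|\le|x_{j-1}|+C(R/\lambda)\|V_{j-1}\|.$$

Summation gives $\sum_{j\le k}|v_j|\le R/a+C(R/\lambda)(2R/a)\le2R/a$, which closes the induction. Thus $\sum\|V_k\|<\infty$, the estimates are bounded, and $u(k)$ and $e_k$ converge. By (4), $\kappa_ke_k\to0$.

In case 2), $\kappa_k>\varepsilon_1/\lambda$, so $e_k\to0$.

In case 1), the same conclusion holds if there are infinitely many resets, since then $\kappa_k=\kappa(B)$ infinitely often. Otherwise, let $\theta_{k,1}>0$ denote the first entry of $\theta_k$. For $N=1$, both $\kappa$ and $\alpha$ contain this entry as a factor, so $v_k=O(\theta_{k,1})$. After the last reset, (3) gives

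$$|\theta_{k+1,1}-\theta_{k,1}|=O(\|V_k\|)\,\theta_{k,1}.$$

Since $\sum\|V_k\|<\infty$, the positive sequence $\theta_{k,1}$ has a positive limit. So does $\kappa_k$, and again $e_k\to0$. ∎
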